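\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Expect}{\mathsf{E}}
\newcommand{\WADD}{\mathrm{WADD}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Quickest Change Detection in Noisy Periodic Signals\\ with an Unknown Clock}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quickest change detection is studied for a periodic waveform that is observed in white Gaussian noise and traversed at an unknown, varying speed. The speed stays within fixed bounds, and both delay and false alarms are measured in the worst case over it. The first-order minimax delay is characterized, for every pair of continuous waveforms, by an information number. The size of this number is then determined for changes that are small in the $C^2$ norm, when the pre-change waveform is smooth and its peaks and troughs are nondegenerate and have distinct heights. It is governed by the largest change $\eps$ in these heights. Let $T$ be the nominal period, assumed large, let $\sigma^2$ be the noise variance, and let $\rho=T\eps^{5/2}/\sigma^2$. If $\eps$ exceeds a constant multiple of $T^{-2}$, the information per period is of order $\rho$ for $\rho\ge1$, but is exponentially small for $\rho<1$. The exponent is of order $\rho^{-1/4}$ when $\eps\ge\sigma^4/T^2$, and of order $\eps^{-1/2}\log(e\sigma^2/(T\sqrt\eps))$ otherwise. One algorithm attains these orders without knowing the post-change waveform. Below a smaller multiple of $T^{-2}$, the change cannot be detected.
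\end{abstract}

\section{Introduction}

In quickest change detection, observations arrive one at a time and their law changes at an unknown instant. An alarm should be raised soon after that instant and only rarely before it. For independent and identically distributed (i.i.d.) data with a mean time to false alarm of $\beta$, the smallest worst-case delay is asymptotically $\log\beta$ divided by a Kullback--Leibler divergence \cite{lorden}.

This theory has been extended to independent and periodically identically distributed (i.p.i.d.) processes \cite{bgw19,bgw21}. There the divergence is summed over the slots of one period, so a small shift $\eps$ in a Gaussian mean gives a delay proportional to $\eps^{-2}\log\beta$. Oleyaeimotlagh, Banerjee, Taha and John \cite{obtj} treat unknown post-change laws in this model. All these results assume that the slot of every observation is known. In other words, they assume a known clock. The assumption suits daily traffic counts, but it fails in other applications:
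\begin{enumerate}
\item \textit{Electrocardiograms}: Heartbeats differ in length. In \cite{obtj}, the record is cut into beats using supplied R-peak locations, and the beats are resampled to a common length before the detector is run. The optimality theory does not cover this step.
\item \textit{Gait, respiration and rotating machines}: The speed varies within and between cycles. A change of shape should cause an alarm, while a change of speed should not.
\end{enumerate}
One may hope that aligning the cycles costs only a constant factor in delay. We show that, in the worst case over the clock, no algorithm achieves this.

Robust change detection is usually based on a least favorable law \cite{uvm,obtj,hou}. In our problem no fixed pair of clocks plays this role when the change is small (Remark~\ref{rem:lfl}). Recent results without least favorable laws concern classes of i.i.d.\ laws \cite{ramramdas,ramdas}. A worst case over an unknown trajectory is studied in \cite{rmv}, with a known pre-change law. In curve registration, peaks have long been used as features that survive time warping \cite{kneip}, and random shifts are known to lead to a deconvolution problem \cite{bigot}. Logarithmic rates are also known for estimating the endpoint of a distribution observed in Gaussian noise \cite{gt}. We are not aware of earlier bounds on the detection delay under unknown time warping.

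We consider a waveform in white Gaussian noise, traversed at a speed that is only known to lie within a fraction $\delta$ of its nominal value. Our results are as follows.
\begin{enumerate}
\item \textit{Known waveforms}: In Section~\ref{sec:known}, we identify the information number that determines the first-order minimax delay.
\item \textit{Small changes}: In Section~\ref{sec:small}, we prove our main result, Theorem~\ref{thm:main}. The pre-change waveform is assumed smooth, with nondegenerate critical points of distinct heights, and the change is assumed small in $C^2$. We find the order of the information number when one period suffices to see the change, and the order of its logarithm when one period does not. The bounds are uniform in the noise level and in all large periods. They are attained without knowledge of the post-change waveform.
\item \textit{Consequences}: In Section~\ref{sec:cons}, we show under the same assumptions that the smallest detectable change decreases at best logarithmically with the permitted delay. We also show that, at a bounded signal-to-noise ratio per period, a stretched exponential delay persists when any fixed number of derivatives of the clock is bounded.
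\end{enumerate}

Section~\ref{sec:known} adapts known ideas: the likelihood ratio of a closest pair of mixtures \cite{safe}, detectors built from such ratios \cite{edet}, and regularized divergences between convex sets \cite{fff}. In Section~\ref{sec:small}, moment matching and the unbiased estimation of polynomials come from \cite{lns,cailow,wuyang}. Two constructions are specific to the present problem. The lower bound uses a fixed ripple, which makes the height of a peak depend on the parity of its position. The algorithm uses a polynomial that locates a peak finely while having low degree in the noisy fine-scale averages.

\section{Quickest Change Detection with an Unknown Clock}\label{sec:known}

\subsection{Model and Problem Formulation}

Fix an integer $T\ge1$, a number $\delta\in(0,1)$ and a noise level $\sigma>0$.

\begin{definition}
A \emph{waveform} is a continuous function on $\mathbb R$ with period one. A \emph{clock} is a real sequence $\phi=\{\phi_n\}$, with arbitrary initial value, such that
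\[
\frac{1-\delta}{T}\le\phi_{n+1}-\phi_n\le\frac{1+\delta}{T}\quad\text{for all } n .
\]
\end{definition}

Let $f$ and $g$ be waveforms and let $\{Z_n\}$ be i.i.d.\ standard normal. We observe
\begin{equation}\label{eq:model}
X_n=\begin{cases} f(\phi_n)+\sigma Z_n,& n<\nu,\\ g(\psi_n)+\sigma Z_n,& n\ge\nu.\end{cases}
\end{equation}
The change point $\nu$ and the clocks $\phi,\psi$ are deterministic and unknown. The two clocks need not be related, so the phase may be reset at the change. If $\phi_n=\psi_n=n/T$, then \eqref{eq:model} is an i.p.i.d.\ model.

We write $\Expect_\nu^{\phi,\psi}$ for the expectation under \eqref{eq:model}, and $\Expect_\infty^\phi$ when there is no change. For a stopping time $\tau$, the worst-case delay is
\[
\WADD(\tau)=\sup_{\phi,\psi}\ \sup_{\nu\ge1}\ \esssup\ \Expect_\nu^{\phi,\psi}\big[(\tau-\nu+1)^+\,\big|\,X_1,\dots,X_{\nu-1}\big].
\]
The quantity to be determined is
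\[
\mathcal W(\beta)=\inf_{\tau\in\mathbf C_\beta}\WADD(\tau),\qquad
\mathbf C_\beta=\{\tau:\Expect_\infty^\phi[\tau]\ge\beta\text{ for every clock }\phi\}.
\]

\subsection{Upper and Lower Bounds from Blocks}

Cut the data into consecutive blocks $\mathbf X_1,\mathbf X_2,\dots$ of length $n$. A function $\ell:\mathbb R^n\to\mathbb R$ is a \emph{score} if $\Expect_\infty^\phi[e^{\ell(\mathbf X_1)}]\le1$ for every clock $\phi$. Given a finite family $\mathcal L$ of scores, the \emph{block CUSUM algorithm} is
\begin{equation}\label{eq:cusum}
W_j^\ell=(W_{j-1}^\ell)^++\ell(\mathbf X_j),\quad W_0^\ell=0,\qquad
\tau_{\mathcal L}=n\inf\Big\{j\ge1:\max_{\ell\in\mathcal L}W_j^\ell\ge\log(|\mathcal L|\beta)\Big\}.
\end{equation}

\begin{lemma}\label{lem:cusum}
We have $\tau_{\mathcal L}\in\mathbf C_\beta$. Suppose that some $\ell\in\mathcal L$ has mean at least $\mu>0$ and second moment at most $v<\infty$ under the waveform $g$ and every clock. Then
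\[
\WADD(\tau_{\mathcal L})\le \frac{n\log\beta}{\mu}(1+o(1))\quad\text{as }\beta\to\infty.
\]
\end{lemma}

\begin{proof}
A time shift of a clock is a clock, so the assumptions apply to every block. Put $A=\log(|\mathcal L|\beta)$ and
\[
S_j=\sum_{\ell\in\mathcal L}\sum_{i\le j}\exp\Big(\sum_{k=i}^j\ell(\mathbf X_k)\Big).
\]
Without a change, $S_j-|\mathcal L|j$ is a supermartingale, and $S_j\ge e^A$ at the alarm. Optional stopping gives $\Expect^\phi_\infty[\tau_{\mathcal L}/n]\ge\beta$.

After a change, fewer than $n$ samples pass before the first complete post-change block. Let $J$ be the number of blocks that the sum of the values of $\ell$, started at that block, needs to reach $A$. The delay is at most $n(J+1)$, whatever the past. Let $x=\Expect[J\wedge j]$. The sum stopped at $J\wedge j$ has mean at least $\mu x$. It is at most $A$ plus its largest term in absolute value, and that term has mean at most $\sqrt{vx}$. Thus $\mu x\le A+\sqrt{vx}$ for every $j$, which proves the claim.
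\end{proof}

We write $D(Q\|P)$ for the Kullback--Leibler divergence. Lorden \cite{lorden} proved the following for i.i.d.\ data changing from $P$ to $Q$, with $0<D(Q\|P)<\infty$: a mean time to false alarm of at least $\beta$ forces a worst-case delay of at least $(1+o(1))\log\beta/D(Q\|P)$.

\begin{lemma}\label{lem:lorden}
Suppose that there are random clocks, independent of the noise, under which the blocks of length $n$ are i.i.d.\ with law $P$ for the waveform $f$ and i.i.d.\ with law $Q$ for the waveform $g$. Then
\[
\limsup_{\beta\to\infty}\frac{\log\beta}{\mathcal W(\beta)}\le\frac{D(Q\|P)}{n}.
\]
If $P=Q$, then $\mathcal W(\beta)\ge\beta$.
\end{lemma}

\begin{proof}
Take the two random clocks independent, and let $\tau\in\mathbf C_\beta$. The conditional delay given $X_1,\dots,X_{\nu-1}$ depends on the clocks only through $\psi$, and all laws of $X_1,\dots,X_{\nu-1}$ are equivalent. By Fubini's theorem, the bound $\WADD(\tau)$ remains valid after averaging over the clocks. So $\lceil\tau/n\rceil$ is a stopping time for the i.i.d.\ problem $(P,Q)$, with mean time to false alarm at least $\beta/n$ and worst-case delay at most $\WADD(\tau)/n+1$. Now apply Lorden's bound. If $P=Q$, the law of $\tau$ is the same for $\nu=1$ and $\nu=\infty$.
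\end{proof}

\subsection{Asymptotically Optimal Algorithm for Known Waveforms}

For a waveform $h$, let $\mathcal M_n(h)$ be the set of all mixtures, over the clock, of the laws of $(h(\phi_k)+\sigma Z_k)_{k\le n}$. Define
\[
D_n=\min\{D(Q\|P):\ P\in\mathcal M_n(f),\ Q\in\mathcal M_n(g)\}.
\]
The minimum is attained, because the clocks of length $n$ with $\phi_1\in[0,1]$ form a compact set and $D$ is weakly lower semicontinuous. Let $\ell_n$ be the log-likelihood ratio of a minimizing pair.

\begin{theorem}\label{thm:info}
For any waveforms $f$ and $g$, the following limits exist, are finite, and are equal:
\begin{equation}\label{eq:I}
I:=\lim_{n\to\infty}\frac{T D_n}{n}=\lim_{\beta\to\infty}\frac{T\log\beta}{\mathcal W(\beta)}.
\end{equation}
The function $\ell_n$ is a score. If $D_n>0$, the block CUSUM algorithm based on it has delay at most $(1+o(1))\,n\log\beta/D_n$.
\end{theorem}

\begin{proof}
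Let $(P,Q)$ be the minimizing pair. The ratio of any two densities in $\mathcal M_n(f)\cup\mathcal M_n(g)$ is at most $e^{C(1+|x|)}$ at $x\in\mathbb R^n$, for a constant $C$. Hence $\ell_n$ has bounded second moments, and we may differentiate the divergence along line segments. Moving $P$ towards any $P'\in\mathcal M_n(f)$ gives $1-\int e^{\ell_n}dP'\ge0$. Moving $Q$ towards any $Q'\in\mathcal M_n(g)$ gives $\int\ell_n\,dQ'-D_n\ge0$. By Lemma~\ref{lem:cusum},
\[
\liminf_{\beta\to\infty}\frac{\log\beta}{\mathcal W(\beta)}\ge\sup_n\frac{D_n}{n}.
\]

For the converse, let $n_0=\lceil T/\delta\rceil$. In $n_0$ or more steps of a suitable constant size, a clock can go from any phase to any other phase modulo one. Extend the random clocks that define $P$ and $Q$ by $n_0$ samples on each side, so that they start from and end at phase zero modulo one. Independent copies of the extended clocks can be concatenated.

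Given the middle $n$ samples, the other $2n_0$ samples follow a mixture of Gaussian laws with bounded means. By the chain rule and convexity, the divergence between the extended blocks is at most $D_n+C'$, where $C'=n_0(\|f\|_\infty+\|g\|_\infty)^2/\sigma^2$. Lemma~\ref{lem:lorden} gives
\[
\limsup_{\beta\to\infty}\frac{\log\beta}{\mathcal W(\beta)}\le\liminf_{n\to\infty}\frac{D_n+C'}{n+2n_0}=\liminf_{n\to\infty}\frac{D_n}{n}.
\]
The two bounds prove \eqref{eq:I}.
\end{proof}

We call $I$ the \emph{information per period}. When $I>0$, the optimal delay is asymptotically $\log\beta/I$ periods.

\section{Quickest Detection of Small Changes in the Waveform}\label{sec:small}

\subsection{Assumptions and Main Result}

We make the following assumptions on the pre-change waveform.
\begin{itemize}
\item[(A1)] The function $f$ is infinitely differentiable, and $f''\ne0$ at each of its critical points $\theta_1,\dots,\theta_m\in[0,1)$.
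\item[(A2)] The values $f(\theta_1),\dots,f(\theta_m)$ are distinct.
\end{itemize}
We refer to both maxima and minima as \emph{peaks}. Below, $c$ and $C$ denote positive constants that depend only on $f$ and $\delta$ and may change from line to line. We write $x\asymp y$ for $cy\le x\le Cy$.

Let $\mathcal U$ be a small ball around $f$ in the space of $C^2$ waveforms. Every $h\in\mathcal U$ has exactly one critical point $\theta_i(h)$ near each $\theta_i$, and no others. In a fixed neighborhood of $\theta_i$, $h''$ has the sign $a_i\in\{-1,1\}$ of $f''(\theta_i)$, and $|h''|\ge c$. Moreover,
\begin{equation}\label{eq:morse}
|h'(\theta)|\ge c\,\operatorname{dist}(\theta,\{h'=0\})\quad\text{for all }\theta.
\end{equation}
The \emph{peak heights} $v_i(h)=h(\theta_i(h))$ are at least $c$ apart, and $|v_i(h)-v_i(f)|\le\|h-f\|_\infty$.

For $g\in\mathcal U$, define
\[
\eps=\max_{i\le m}|v_i(g)-v_i(f)|,\qquad s=\frac{T}{\sigma^2},\qquad \rho=s\,\eps^{5/2}.
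\]
Here $s$ is the signal-to-noise ratio of one period. For $\eps>0$, let
\begin{equation}\label{eq:Lambda}
\Lambda=\begin{cases}\rho^{-1/4},&\eps\ge s^{-2},\\[2pt] \eps^{-1/2}\log\dfrac{e}{s\sqrt\eps},&\eps<s^{-2}.\end{cases}
\end{equation}
Equivalently,
\[
\Lambda=N_*\log\frac{e}{\rho N_*^4},\qquad N_*=\min\{\rho^{-1/4},\eps^{-1/2}\}.
\]

\begin{theorem}\label{thm:main}
Let $f$ satisfy (A1) and (A2). There are positive constants $\eta,T_0,c,C$, depending only on $f$ and $\delta$, such that the following hold for all $T\ge T_0$, all $\sigma>0$ and all waveforms $g$ with $\|g-f\|_{C^2}\le\eta$.
\begin{enumerate}
\item[(i)] If $\eps\ge CT^{-2}$ and $\rho\ge1$, then $c\rho\le I\le C\rho$.
\item[(ii)] If $\eps\ge CT^{-2}$ and $\rho<1$, then $c\,e^{-C\Lambda}\le I\le C\,e^{-c\Lambda}$.
\item[(iii)] If $\eps\le cT^{-2}$, then $\mathcal W(\beta)\ge\beta$ for all $\beta$, and so $I=0$.
\end{enumerate}
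Furthermore, there is a stopping rule $\tau_{\rm pk}\in\mathbf C_\beta$, not depending on $g$, for which
\[
\liminf_{\beta\to\infty}\frac{T\log\beta}{\WADD(\tau_{\rm pk})}
\]
is at least $c\rho$ in case (i) and at least $c\,e^{-C\Lambda}$ in case (ii).
\end{theorem}

The upper bounds on $I$ and part (iii) are proved in Section~\ref{sec:lb}. The rule $\tau_{\rm pk}$ is defined in Section~\ref{sec:alg} and analyzed in Section~\ref{sec:opt}.

\subsection{Lower Bound on Detection Delay}\label{sec:lb}

We first show that a clock can absorb every small change that preserves the peak heights.

\begin{lemma}\label{lem:warp}
If $\mathcal U$ is small enough, the following holds. Let $G,h\in\mathcal U$ satisfy $v_i(G)=v_i(h)$ for all $i$. Define $\Psi=h^{-1}\circ G$ on each interval of monotonicity of $G$, using the corresponding branch of $h$. Then $G=h\circ\Psi$, $\Psi(\theta+1)=\Psi(\theta)+1$, and all difference quotients of $\Psi$ lie in $[1-\delta,1+\delta]$.
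\end{lemma}

\begin{proof}
The map $\Psi$ is continuous and increasing. Away from the critical points, $\Psi'=G'/(h'\circ\Psi)$. Since $f$ is injective on each closed interval of monotonicity, a compactness argument shows that $\Psi$ tends uniformly to the identity as $\mathcal U$ shrinks. Hence $\Psi'\to1$ uniformly outside any fixed neighborhood of the $\theta_i$.

Near $\theta_i$, the mean value theorem for integrals gives
\[
G'(\theta)^2=2\int_{\theta_i(G)}^\theta G''G'=2G''(\theta')\,(G(\theta)-v_i(G))
\]
for some $\theta'$ between $\theta_i(G)$ and $\theta$. The same formula holds for $h$ at $\Psi(\theta)$, with some $\theta''$. Therefore $\Psi'(\theta)^2=G''(\theta')/h''(\theta'')$. This ratio is as close to one as we wish if first the neighborhood and then $\mathcal U$ are taken small.
\end{proof}

We fix such a $\mathcal U$ from now on. By translating $f$ and $g$, we may assume that $f'(0)\ne0$. Suppose that $G_1,G_2,\ldots\in\mathcal U$ have the peak heights of $h$ and agree with $f$ near the integers. Their maps $\Psi$ agree near the integers and can be concatenated. Thus \emph{there is a clock $\phi$ with $h(\phi_n)=G_k(n/T)$ for $(k-1)T<n\le kT$ and all $k$.}

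By (A1), there is a smooth coordinate $y_i$ near $\theta_i$ in which $f=v_i(f)+a_iy_i^2$. Fix a small $L_1>0$ such that the sets $\{|y_i|\le2L_1\}$ lie in these coordinate neighborhoods, are disjoint, and avoid the integers. Fix a smooth function $\omega$ that equals one on $[-1,1]$ and vanishes outside $(-2,2)$. Put $\eps_i=v_i(g)-v_i(f)$. All perturbations below are extended periodically.

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Let $\theta_i^*$ be a point of $(\mathbb Z+\frac12)/T$ nearest to $\theta_i$, and let $z_i=y_i(\theta_i^*)$. Define
\[
G=f+\sum_i a_i\,\omega(y_i/L_1)(z_i^2-2z_iy_i),\qquad
\tilde G(\theta)=G(\theta)+\sum_i\eps_i\,\omega\big(4T(\theta-\theta_i^*)\big).
\]
Both functions are within $C/T+C\eps T^2$ of $f$ in $C^2$, so both lie in $\mathcal U$. Their critical points are the $\theta_i^*$. The function $G$ has the peak heights of $f$, and $\tilde G$ has those of $g$. They agree at all points $n/T$. So Lemma~\ref{lem:lorden} applies with $P=Q$.
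\end{proof}

\begin{proposition}\label{prop:lb}
If $\eta$ is small, $T\ge T_0$ and $\eps>0$, then $I\le C\rho$. If also $\rho<1$, then $I\le Ce^{-c\Lambda}$.
\end{proposition}

\begin{proof}
By part (iii), we may assume $\eps\ge cT^{-2}$. Let $\alpha\in(0,1)$ be a small constant and let $N\ge1$ be an integer. Put
\[
w=\sqrt{\eps/\alpha},\qquad L=Nw/\alpha.
\]
We require $L\le L_1$, that is, $N\le c_0\eps^{-1/2}$ with $c_0=L_1\alpha^{3/2}$. For $j\in\{0,\dots,N\}$ and $z=jw$, add to $f$ near $\theta_i$ the function
\begin{equation}\label{eq:ripple}
\omega(y_i/L)\Big[a_i(z^2-2zy_i)+\eps_i\sin^2\frac{\pi y_i}{2w}\Big].
\end{equation}
Its $C^2$ norm is at most $C(z/L+\eps/w^2)\le C\alpha$. We do this at every peak, with its own index $j$. For small $\alpha$, the resulting waveform lies in $\mathcal U$. On $\{|y_i|\le L\}$ it equals
\[
v_i(f)+a_i(y_i-jw)^2+\eps_i\sin^2\frac{\pi y_i}{2w}.
\]
Its critical point there is $y_i=jw$. The peak height is $v_i(f)$ if $j$ is even and $v_i(g)$ if $j$ is odd. The ripple term does not depend on $j$.

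Draw $j$ from the binomial law with parameters $(N,1/2)$, independently for each peak and each period. Condition it to be even before the change and odd after the change. By Lemma~\ref{lem:warp}, this defines random clocks for $f$ and $g$ under which the periods are i.i.d. Let $P_i$ and $Q_i$ be the two laws of the samples with $|y_i|\le2L$. Lemma~\ref{lem:lorden} gives
\begin{equation}\label{eq:sumKL}
I\le\sum_{i=1}^m D(Q_i\|P_i).
\end{equation}

Fix $i$. Subtract from these samples their mean under $P_i$, and divide by $\sigma$. Let $\mu_j$ be the resulting mean vector given $j$. It is a polynomial of degree at most two in $j$. It has at most $CLT+1\le C'LT$ coordinates, each of size at most $CL^2/\sigma$. Hence
\[
E:=\max_j|\mu_j|^2\le CsL^5\le C\rho N^5.
\]
For $N=1$, we get $D(Q_i\|P_i)=|\mu_1-\mu_0|^2/2\le C\rho$. This proves the first claim.

For general $N$, we use the chi-square bound for matched moments (cf.\ \cite{cailow,wuyang}). Let $p$ and $q$ be the densities of $P_i$ and $Q_i$ with respect to the standard Gaussian law $\gamma$. The $\mu_j$ are centered under the even mixing law, so Jensen's inequality gives $p\ge e^{-E/2}$. The difference of the two mixing laws is
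\[
\pi_j=(-1)^{j+1}2^{1-N}\binom Nj.
\]
It annihilates all polynomials in $j$ of degree less than $N$, and $\sum_j|\pi_j|=2$. With $k_0=\lceil N/2\rceil$,
\[
D(Q_i\|P_i)\le\int\frac{(q-p)^2}{p}\,d\gamma
\le e^{E/2}\sum_{j,j'}\pi_j\pi_{j'}e^{\langle\mu_j,\mu_{j'}\rangle}
\le4e^{E/2}\sum_{k\ge k_0}\frac{E^k}{k!}.
\]
If $E\le k_0$, the last sum is at most $(eE/k_0)^{k_0}$. Since $2e^{3/2}<9$, we obtain
\begin{equation}\label{eq:chi}
D(Q_i\|P_i)\le4\,(9E/N)^{N/2}\qquad\text{whenever }9E\le N .
\end{equation}

Here $9E/N\le C'\rho N^4$. Take $N=\lfloor c'N_*\rfloor$, where $c'\le c_0$ and $C'c'^4\le1/e$. If $N\ge1$, then $N\ge c'N_*/2$, and \eqref{eq:sumKL} and \eqref{eq:chi} give $I\le4m\,e^{-c'\Lambda/4}$. If $N=0$ and $\eta\le c'^2$, then $\Lambda=\rho^{-1/4}<1/c'$, and the second claim follows from the first.
\end{proof}

\subsection{Algorithm for Unknown Post-Change Waveform}\label{sec:alg}

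The algorithm looks for a peak at a height where $f$ has none. It uses blocks of length $n_*=\lceil T(3+(1-\delta)^{-1})\rceil$.

\subsubsection{Local Averages}

Consider a width $w\le1/4$ with $wT\in\{1,2,4,\dots\}$, a level $b\in\mathbb R$, and a sign $a\in\{-1,1\}$. Let
\[
\mathcal G=\{1,\,1+wT,\,1+2wT,\dots\}\cap[1,n_*-T].
\]
For a vector $x$ of length $n_*$, a point $n\in\mathcal G$ and a scale $r\in\{w,2w,4w,\dots\}$, define
\[
u_r(n)=\frac{a}{rT}\sum_{k=n}^{n+rT-1}(x_k-b),\qquad R_r(n)^2=u_r(n)^2+u_{2r}(n)^2 .
\]
We use $R_r$ only for $r\le1/4$, so the sums stay inside the block. We write $R_r(n;x)$ when the vector must be shown. The next lemma says that $R_r$ is small only where the signal is both flat and close to $b$.

\begin{lemma}\label{lem:geo}
Let $x_k=h(\phi_k)$, where $h\in\mathcal U$ and $\phi$ is a clock. With constants $C$ and $C_0\ge1$ that do not depend on $(w,b,a)$,
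\begin{align}
|x_n-b|+r|h'(\phi_n)|&\le C\,(R_r(n)+r^2),\label{eq:g1}\\
\min_i|b-v_i(h)|&\le C_0\,(R_w(n)+w^2)^2/w^2,\label{eq:g2}\\
\sum_{n\in\mathcal G}\big(1+R_r(n)/r^2\big)^{-1}&\le C\,r/w.\label{eq:g3}
\end{align}
\end{lemma}

\begin{proof}
The difference $2a(u_{2r}-u_r)$ is an average of the increments $x_{k+rT}-x_k$. Each increment is $r(h'(\phi_n)+O(r))$ times a factor in $[1-\delta,1+\delta]$. This bounds $r|h'(\phi_n)|$. Also, $|x_n-b|\le|u_r|+Cr(|h'(\phi_n)|+r)$. Together these give \eqref{eq:g1}.

By \eqref{eq:morse}, $x_n$ is within $Ch'(\phi_n)^2$ of a peak height of $h$. So \eqref{eq:g2} follows from \eqref{eq:g1} with $r=w$.

By \eqref{eq:morse} again, the set $\{|h-b|\le4^kr^2\}$ meets each interval of monotonicity in an interval of length at most $C2^kr$. The phases $\phi_n$, $n\in\mathcal G$, are at least $(1-\delta)w$ apart and cover a bounded number of cycles. Hence at most $C2^kr/w$ of them lie in this set. Using \eqref{eq:g1} and summing over $k\ge0$ gives \eqref{eq:g3}.
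\end{proof}

If $X'$ equals $x$ plus white Gaussian noise of variance at most $2\sigma^2$, the noise in each of $u_r$ and $u_{2r}$ has variance at most $2/(sr)$. Therefore
\begin{equation}\label{eq:tail}
\Prob\big(|R_r(n;X')-R_r(n;x)|\ge yr^2\big)\le4\exp(-y^2sr^5/8),\qquad y>0.
\end{equation}

\subsubsection{Targets and Statistics}

The algorithm uses constants $B\ge1$, $L_0\le1/4$, $M$, $H\ge4B$, $K$ and $\rho_1\geq1$, of which $M$ and $K$ are positive integers. They depend only on $f$ and $\delta$, and they are chosen in this order in Section~\ref{sec:opt}. The constant $\eta$ is chosen last. Put $H_1=C_0(H+1)^2$.

A \emph{target} is a triple $(w,b,a)$ as above with $w\le L_0$, $b\in w^2\mathbb Z$ and
\[
H_1w^2\le\min_i|b-v_i(f)|\le8H_1w^2 .
\]
There are $O(\log T)$ targets. By \eqref{eq:g2}, every target satisfies
\begin{equation}\label{eq:null}
R_w(n)\ge Hw^2\quad\text{for all }n\in\mathcal G,\text{ under }f\text{ and any clock.}
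\end{equation}
We attach one score to each target. Write $\rho_w=sw^5$, and let $X$ denote the observed block.

If $\rho_w\ge\rho_1$, the score is
\begin{equation}\label{eq:score1}
\ell=\log\frac{1+e^{\rho_w/100}\,\mathbf 1_{\mathcal E}}{2},\qquad
\mathcal E=\Big\{\min_{n\in\mathcal G}R_w(n;X)\le Hw^2/2\Big\}.
\end{equation}

If $\rho_w<\rho_1$, the noise hides \eqref{eq:null}, and we estimate a polynomial instead. Let $N_1$ be the least element of $\{1,2,4,\dots\}$ with $\rho_wN_1^4\ge K$. Let $N_2$ be the largest element with $N_2w\le L_0$. Put
\[
N=2^J=\min\{N_1,N_2\},\qquad L=Nw.
\]
Split the finest average into contributions from the scales between $w$ and $L$:
\[
\Delta_j=\frac{u_{2^jw}(n)-u_{2^{j+1}w}(n)}{Bw^2}\quad(j<J),\qquad
\Delta_J=\frac{u_L(n)}{Bw^2},\qquad \sum_{j=0}^J\Delta_j=\frac{u_w(n)}{Bw^2}.
\]
Consider the entire function $F(z)=(\sin\sqrt z/\sqrt z)^4$. Expand $F(\Delta_0+\dots+\Delta_J)$ in a power series. Keep the monomials whose degree in $\Delta_j$ is at most $M2^j$ for every $j$, and call their sum $\Pi(\Delta)$. Define the polynomial
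\begin{equation}\label{eq:pn}
p_n(x)=\Pi(\Delta)^2\Big(1-\frac{R_w(n)^2}{H^2w^4}\Big).
\end{equation}
By \eqref{eq:null}, $p_n$ is never positive on a pre-change signal. The factor $\Pi^2$ will concentrate the weight on the times close to a new peak.

Let $\xi$ and $\zeta$ be independent standard Gaussian vectors, independent of the data. Put
\[
X^+=X+\sigma\xi+\mathrm i\sqrt2\,\sigma\zeta,\qquad X^-=X-\sigma\xi .
\]
We estimate $p_n$ from $X^+$, and we suppress the times at which $R_L$ is large:
\begin{equation}\label{eq:Phi}
\Phi_n=\begin{cases}
\Expect\big[p_n(X^+)\,\mathbf 1\{R_L(n;X^-)\le2BL^2\}\,\big|\,X\big],&N_1\le N_2,\\[3pt]
\Expect\big[p_n(X^+)\,\Omega\big(R_L(n;X^+)^2/(t_*^2L^4)\big)\,\big|\,X\big],&N_1>N_2.
\end{cases}
\end{equation}
In the second case $L>L_0/2$, so there is a constant $t_*\ge3B$ that bounds $R_L/L^2$ for all waveforms in $\mathcal U$ and all clocks. There $R_L^2$ is read as a polynomial in its complex argument, and
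\[
\Omega(y)=\sum_{0\le k\le4B^2KN/t_*^2}\binom{KN}{k}y^k(1-y)^{KN-k}.
\]
Each $\Phi_n$ is real, by the symmetry of $\zeta$.

Let $V\ge1$ be the bound in Lemma~\ref{lem:moments}(c) below. Let $Y$ be $\sum_{n\in\mathcal G}\Phi_n$ clipped to $[-100V,100V]$. The score is
\begin{equation}\label{eq:score2}
\ell=\lambda\,(Y-0.02),\qquad\lambda=0.02/(100V)^2 .
\end{equation}
The \emph{peak CUSUM algorithm} $\tau_{\rm pk}$ is the rule \eqref{eq:cusum} with the scores of all targets. It does not depend on $g$.

\subsection{Order Optimality of the Peak CUSUM Algorithm}\label{sec:opt}

We first show that the truncation does not destroy the decay of $F$.

\begin{lemma}\label{lem:poly}
For all complex $\Delta$,
\begin{equation}\label{eq:growth}
|\Pi(\Delta)|\le e^{5N}\prod_{j=0}^J\big(1+|\Delta_j|/4^j\big)^{M2^j}.
\end{equation}
Moreover, for every $A\ge1$ there are $M$ and $C_A$, independent of $J$, with the following property. Suppose that $d\ge0$ and that the real numbers $\Delta_j$, with sum $y$, satisfy
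\begin{equation}\label{eq:hyp}
y\ge-1,\qquad y\ge d^2/A-A,\qquad|\Delta_j|\le A2^j(d+2^j)\quad\text{for all }j.
\end{equation}
Then $|\Pi(\Delta)|\le C_A(1+d)^{-4}$. If also $|y|\le1$, then $\Pi(\Delta)\ge0.4$.
\end{lemma}

\begin{proof}
The coefficients of $F$ are dominated in absolute value by those of $(\sinh\sqrt z/\sqrt z)^4$. At $z=\sum_j4^j\le4N^2/3$, this function is at most $e^{5N}$. Comparing each retained monomial with its value at $\Delta_j=4^j$ gives \eqref{eq:growth}.

Now assume \eqref{eq:hyp}. We claim that for $q\ge1$ and complex $z$,
\begin{equation}\label{eq:disc}
|z-y|\le6Aq(d+q)\quad\Longrightarrow\quad|F(z)|\le e^{C_Aq}(1+d)^{-4}.
\end{equation}
We use the bound $|F(z)|\le C(1+|z|)^{-2}e^{4|\operatorname{Im}\sqrt z|}$ and consider two cases.

If $d\ge48A^2q$, then $y\ge d^2/(2A)$ and $|z-y|\le12Aqd\le d^2/(4A)$. Hence $\operatorname{Re}z\ge d^2/(4A)$ and
\[
|\operatorname{Im}\sqrt z|\le\frac{|\operatorname{Im}z|}{2\sqrt{\operatorname{Re}z}}\le C_Aq.
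\]
If $d<48A^2q$, then $(1+d)^4\le e^{C_Aq}$. Since $y\ge-1$, we also have
\[
|\operatorname{Im}\sqrt z|^2=\frac{|z|-\operatorname{Re}z}{2}\le1+|z-y|\le C_Aq^2.
\]
In both cases \eqref{eq:disc} follows.

For $S\subset\{0,\dots,J\}$, let $F_S$ be the sum of those monomials of $F(\sum_j\Delta_j)$ whose degree in $\Delta_j$ exceeds $M2^j$ for every $j\in S$. By inclusion and exclusion,
\[
\Pi(\Delta)=\sum_S(-1)^{|S|}F_S,\qquad F_\emptyset=F(y).
\]
Let $S\ne\emptyset$ and $q=2^{\max S}$. Apply Cauchy's estimate to $F(\sum_j\lambda_j\Delta_j)$ on the circles $|\lambda_j|=2$, $j\in S$, keeping $\lambda_j=1$ for $j\notin S$. On these circles the argument of $F$ is within $3\sum_{j\in S}|\Delta_j|\le6Aq(d+q)$ of $y$. So
\[
|F_S|\le\Big(\prod_{j\in S}2^{-M2^j}\Big)e^{C_Aq}(1+d)^{-4}\le2^{-Mq}e^{C_Aq}(1+d)^{-4}.
\]
Exactly $q$ sets $S$ share a given value of $q$. For large $M$ we therefore have
\[
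|\Pi(\Delta)-F(y)|\le0.1\,(1+d)^{-4}.
\]
The conclusions follow from \eqref{eq:disc} at $z=y$, $q=1$, and from $F\ge\sin^41>0.5$ on $[-1,1]$.
\end{proof}

The next lemma bounds the cost of estimating $p_n$. The fine scales are the noisiest, but they enter with low degree.

\begin{lemma}\label{lem:moments}
Let the block have mean $x_k=h(\phi_k)$ with $h\in\mathcal U$. Put
\[
t_n=R_L(n;x)/L^2,\qquad\kappa=(\rho_wN^4)^{-1/2}.
\]
There are constants $c_1,C_1$, independent of $K$, such that the following hold for large $K$.
\begin{enumerate}
\item[(a)] $|p_n(x)|\le(C_1(1+t_n))^{C_1N}$.
\item[(b)] $\Expect[\Phi_n]=\Gamma_n\,p_n(x)$ with $\Gamma_n\in[0,1]$. If $t_n\le B$, then $\Gamma_n\ge1/2$. If $t_n>3B$, then $\Gamma_n\le4\exp(-c_1KNt_n^2)$.
\item[(c)] $\Expect\big[(\sum_{n\in\mathcal G}\Phi_n)^2\big]\le V:=(C_2(1+\kappa))^{C_2N}$, for a constant $C_2\ge1$ that may depend on $K$.
\end{enumerate}
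\end{lemma}

\begin{proof}
(a) By \eqref{eq:g1}, we have $|h'|\le CL(1+t_n)$ and $|h-b|\le CL^2(1+t_n)$ over the phases of the $2LT$ samples that start at $n$. Hence
\[
|\Delta_j|/4^j\le C(N/2^j)(1+t_n),\qquad R_w(n)/w^2\le CN^2(1+t_n).
\]
Insert these bounds in \eqref{eq:growth} and \eqref{eq:pn}, and use
\begin{equation}\label{eq:entropy}
\sum_{j=0}^J2^j\le2N,\qquad\sum_{j=0}^J2^j\log(N/2^j)\le2N.
\end{equation}

(b) The coordinates of $X^+-x$ are independent, rotation invariant complex Gaussian variables. So $\Expect[p(X^+)]=p(x)$ for every polynomial $p$. Also, $X^+$ is independent of $X^-$.

If $N_1\le N_2$, then $\Gamma_n=\Prob(R_L(n;X^-)\le2BL^2)$. The bounds follow from \eqref{eq:tail}, because $sL^5=\rho_wN^5\ge KN$. If $N_1>N_2$, then $\Gamma_n=\Omega(t_n^2/t_*^2)$ is a binomial probability. The bounds follow from Hoeffding's inequality and $t_n\le t_*$.

(c) Evaluate all quantities at $X^+$. The noise in $\Delta_j/4^j$ is Gaussian, with standard deviation at most $C(N/2^j)^{5/2}(sL^5)^{-1/2}$. Note that $N/(sL^5)=\kappa^2$. So, for any moment order $k=O(N)$,
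\[
\big\|1+|\Delta_j|/4^j\big\|_k\le C(N/2^j)^{5/2}(1+t_n+\kappa).
\]
The bound for $j=0$ also holds for $u_w/w^2$ and $u_{2w}/w^2$. The bound for $j=J$ also holds for $u_L/L^2$ and $u_{2L}/L^2$. The exponents in \eqref{eq:growth} add up to $O(N)$. Hence H\"older's inequality and \eqref{eq:entropy} give
\[
\|p_n(X^+)\|_4\le(C(1+t_n+\kappa))^{CN}.
\]

If $N_1\le N_2$, then $\kappa\le1$ and $\|\Phi_n\|_2\le\Gamma_n^{1/2}\|p_n(X^+)\|_2$. By (b), the factor $\Gamma_n^{1/2}$ dominates the growth in $t_n$. If $N_1>N_2$, then $t_n\le t_*$, and we use $|\Omega(y)|\le(1+2|y|)^{KN}$ together with the Cauchy--Schwarz inequality. In both cases,
\[
\|\Phi_n\|_2\le\frac{(C(1+\kappa))^{CN}}{1+t_n}.
\]
Summing over $n$ with \eqref{eq:g3} proves (c).
\end{proof}

We say that a target \emph{matches} $g$ if $|b-v_i(g)|\le w^2$ and $a=a_i$ for some $i$. Consider a matching target and $x_k=g(\psi_k)$. Let $wd_n$ be the distance from $\psi_n$ to $\theta_i(g)+\mathbb Z$. Taylor's formula gives, for $r\ge w$,
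\begin{equation}\label{eq:alt}
R_r(n)\le C(wd_n+r)^2,\qquad|u_r(n)-u_{2r}(n)|\le Cr(wd_n+r).
\end{equation}
The phases at the points of $\mathcal G$ cover a full cycle in steps of at most $2w$. So some $n^\circ\in\mathcal G$ has $d_{n^\circ}\le1$. By \eqref{eq:alt}, we can choose the constant $B$ so that
\begin{equation}\label{eq:peak}
R_r(n^\circ)\le Br^2\quad\text{for all }r\ge w.
\end{equation}

\begin{lemma}\label{lem:mean}
The constants $L_0,M,H,K$ can be chosen so that the following holds. If a target with $\rho_w<\rho_1$ matches $g\in\mathcal U$, then $\sum_{n\in\mathcal G}\Expect[\Phi_n]\ge0.06$ under $g$ and every clock.
\end{lemma}

\begin{proof}
First consider the points with $t_n\le3B$. By \eqref{eq:g1} and \eqref{eq:morse}, $\psi_n$ is within $CL$ of a critical point of $g$ whose height is within $CL^2$ of $b$. The peak heights are separated. So, if $L_0$ is small, this critical point is $\theta_i(g)$ modulo one, and $d_n\le CN$.

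For small $L_0$, we also have $a_ig''\ge c$ between this critical point and the phases of the window. Hence
\[
u_w(n)\ge-w^2,\qquad u_w(n)\ge cw^2d_n^2-Cw^2.
\]
Together with \eqref{eq:alt}, this verifies \eqref{eq:hyp} with $d=d_n$ and a constant $A$. For $j=J$ we used $d_n\le CN$. We take $M$ from Lemma~\ref{lem:poly}. None of the constants so far depends on $H$ or $K$.

By \eqref{eq:peak}, the point $n^\circ$ has $t_{n^\circ}\le B$ and $|y|\le1$. So $\Gamma_{n^\circ}\Pi^2\ge0.5\cdot0.4^2=0.08$. All the terms $\Gamma_n\Pi^2$ are nonnegative. By Lemma~\ref{lem:poly} and \eqref{eq:alt},
\[
\sum_{n:\,t_n\le3B}\Gamma_np_n(x)\ge0.08-\frac{C}{H^2}\sum_{n\in\mathcal G}(1+d_n)^{-8}(1+d_n)^4\ge0.08-\frac{C'}{H^2}.
\]
The last step holds because the phases are at least $(1-\delta)w$ apart and cover a bounded number of cycles. We choose $H$ so that $C'/H^2\le0.01$.

Now let $t_n>3B$. For large $K$, Lemma~\ref{lem:moments}(a) and (b) give
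\[
\Gamma_n|p_n(x)|\le \frac{e^{-c_1KN/2}}{1+t_n}.
\]
By \eqref{eq:g3}, these terms add up to at most $CNe^{-c_1KN/2}$. This is at most $0.01$ for all $N\ge1$ if $K$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) and (ii)]
The upper bounds on $I$ are given by Proposition~\ref{prop:lb}. It remains to prove the claims about $\tau_{\rm pk}$, which imply the lower bounds.

We first check that \eqref{eq:score1} and \eqref{eq:score2} are scores. Consider the waveform $f$ and any clock. If $\rho_w\ge\rho_1$ and $\rho_1$ is large, then \eqref{eq:null}, \eqref{eq:tail} and \eqref{eq:g3} give
\[
\Prob(\mathcal E)\le\sum_{n\in\mathcal G}4\exp\Big(-\frac{\rho_wR_w(n;x)^2}{32w^4}\Big)\le Ce^{-\rho_w/64}\le e^{-\rho_w/100}.
\]
So $\Expect[e^\ell]\le1$. If $\rho_w<\rho_1$, then $\sum_n\Expect[\Phi_n]\le0$. Clipping changes the mean by at most $V/(100V)=0.01$. By Hoeffding's lemma,
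\[
\Expect[e^\ell]\le\exp\big(-0.01\lambda+\lambda^2(100V)^2/2\big)=1.
\]
Hence $\tau_{\rm pk}\in\mathbf C_\beta$ by Lemma~\ref{lem:cusum}.

Next let $\eps\ge2H_1T^{-2}$, and let $i$ attain the maximum in the definition of $\eps$. Choose a width $w$ with $2H_1w^2\le\eps<8H_1w^2$. Round $v_i(g)$ towards $v_i(f)$ to a point $b\in w^2\mathbb Z$. For small $\eta$, the triple $(w,b,a_i)$ is a target that matches $g$. It satisfies $c\rho\le\rho_w\le\rho$. We bound the mean of its score under $g$ and any clock.

Suppose that $\rho_w\ge\rho_1$, so that $\rho\ge1$. By \eqref{eq:peak}, \eqref{eq:tail} and $H\ge4B$, we have $\Prob(\mathcal E)\ge1/2$. For large $\rho_1$,
\[
\Expect[\ell]\ge\rho_w/200-\log2\ge c\rho .
\]

Suppose that $\rho_w<\rho_1$. Lemma~\ref{lem:mean} gives $\Expect[Y]\ge0.05$, so $\Expect[\ell]\ge c/V^2$. If $\rho\ge1$, then $\rho$, $N$ and $\kappa$ are bounded, and $\Expect[\ell]\ge c\rho$. If $\rho<1$, then $N_1\asymp\rho^{-1/4}$ and $N_2\asymp\eps^{-1/2}$. Thus
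\[
N\asymp N_*,\qquad\kappa^2\asymp\frac1{\rho N_*^4},\qquad\log V\le C\Lambda,
\]
and $\Expect[\ell]\ge ce^{-C\Lambda}$.

The scores are bounded and $n_*\le CT$. Lemma~\ref{lem:cusum} now completes the proof.
\end{proof}

\begin{remark}\label{rem:lfl}
Let $\eps\ge CT^{-2}$. Take any two fixed clocks, and let $x$ and $x'$ be the mean vectors of one block under $f$ and $g$. For the matching target, \eqref{eq:null} and \eqref{eq:peak} give
\[
3w^2\le|R_w(n^\circ;x)-R_w(n^\circ;x')|\le\sqrt{2/(wT)}\;|x-x'|.
\]
So the divergence between the two blocks is at least $c\rho$. For small $\rho$, this is far larger than $I$. Hence no fixed pair of clocks is least favorable, even up to a constant factor in delay. The exponential loss appears only when the clocks are mixed.
\end{remark}

\section{Examples and Consequences}\label{sec:cons}

\subsection{Level Shift of a Sinusoid}

Let $f(\theta)=\cos2\pi\theta$, $g=f+\eps$ and $\sigma=1$, with $\eps$ small and $T$ large. With a known clock, the information per period is $T\eps^2/2$. With an unknown clock, Theorem~\ref{thm:main} gives the following.
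\begin{center}
\begin{tabular}{ll}
\hline
Size of the shift & Information per period\\
\hline
$\eps\ge T^{-2/5}$ & of order $T\eps^{5/2}$\\
$CT^{-2}\le\eps<T^{-2/5}$ & between $ce^{-C\Lambda}$ and $Ce^{-c\Lambda}$, with $\Lambda=T^{-1/4}\eps^{-5/8}$\\
$\eps\le cT^{-2}$ & zero\\
\hline
\end{tabular}
\end{center}
For example, let $\eps=T^{-1/2}$. With a known clock, the optimal delay is asymptotically $2\log\beta$ periods. With an unknown clock, it lies between $e^{cT^{1/16}}\log\beta$ and $e^{CT^{1/16}}\log\beta$ periods. The same table holds for the gain change $g=(1+\eps)f$.

\subsection{Smallest Detectable Change}

Suppose that we can afford a delay of $n\log\beta$ periods, so that we need $I\ge1/n$. With a known clock, a level shift of order $(ns)^{-1/2}$ can then be detected.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, define
\[
\eps(n)=T^{-2}+\begin{cases}s^{-2/5}(\log n)^{-8/5},&\log n\le s,\\[4pt]
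\Big(\dfrac{\log(es^{-1}\log n)}{\log n}\Big)^2,&\log n>s.\end{cases}
\]
There are constants $c',C'$, depending only on $f$ and $\delta$, such that for $n\ge C'$ we have $I\ge1/n$ if $\eps\ge C'\eps(n)$, and $I<1/n$ if $\eps\le c'\eps(n)$.
\end{corollary}

\begin{proof}
By \eqref{eq:Lambda}, the second term of $\eps(n)$ is within a constant factor of the solution of $\Lambda=\log n$. The function $\sqrt\eps\,\Lambda$ is nonincreasing in $\eps$. So multiplying this solution by a large constant makes $\Lambda/\log n$ as small as we wish, and dividing it by a large constant makes $\Lambda/\log n$ as large as we wish. Also, $\Lambda>1$ and $\eps<1$ imply $\rho<1$. Now apply Theorem~\ref{thm:main} and Proposition~\ref{prop:lb}.
\end{proof}

Thus additional cycles improve the sensitivity at best logarithmically. In the first regime, a better signal-to-noise ratio within a cycle improves it polynomially, down to the floor $T^{-2}$.

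\subsection{Smooth Clocks}

The clocks in Section~\ref{sec:lb} change their speed rapidly. The same construction shows that a bound on finitely many derivatives does not restore a polynomial delay.

\begin{proposition}\label{prop:smooth}
Let $f$ satisfy (A1) and (A2), and fix an integer $k\ge2$ and a number $s_0>0$. Allow only the clocks $\phi_n=\Psi(n/T)$ with $\|\Psi'-1\|_{C^{k-1}}\le\delta$. There are $c,\eta>0$, depending on $f,\delta,k,s_0$, such that if $s\le s_0$, $\|g-f\|_{C^{k+2}}\le\eta$ and $\eps>0$, then
\[
\liminf_{\beta\to\infty}\frac{\mathcal W(\beta)}{T\log\beta}\ge\exp\big(c\,\eps^{-1/(k+2)}\log(1/\eps)\big).
\]
\end{proposition}

\begin{proof}
If $G$ and $h$ tend to $f$ in $C^{k+2}$, then the map $\Psi$ of Lemma~\ref{lem:warp} tends to the identity in $C^k$. Away from the peaks this follows from the inverse function theorem. Near $\theta_i$, we have $G=v_i(G)+a_iy_G^2$, where
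\[
y_G(\theta)=(\theta-\theta_i(G))\,\Big|\int_0^1(1-t)\,G''\big(\theta_i(G)+t(\theta-\theta_i(G))\big)\,dt\Big|^{1/2}.
\]
Here $y_G\to y_f$ in $C^k$, and $\Psi=y_h^{-1}\circ y_G$.

Now use \eqref{eq:ripple} with $L=L_1$, $w=(\eps/\alpha)^{1/(k+2)}$ and $N=\lfloor\alpha L_1/w\rfloor$. The perturbation has $C^{k+2}$ norm at most $C\alpha$. So for small $\alpha$ and $\eta$ the resulting clocks are allowed, and Lemma~\ref{lem:lorden} applies to the restricted problem. Since $E\le Cs_0$, the bound \eqref{eq:chi} shows that the divergence per period is at most $4m(Cs_0/N)^{N/2}$ for small $\eps$. This proves the claim.
\end{proof}

We do not claim that the exponent $1/(k+2)$ is sharp.

\section{Conclusions}

We characterized the first-order minimax delay for a change of waveform in Gaussian noise when the clock is unknown. For small changes of a smooth waveform with nondegenerate peaks of distinct heights, the delay is governed by the change in the peak heights. It is polynomial in that change as long as a single period reveals it, and it is stretched exponential below that point. The peak CUSUM algorithm attains the optimal order in the first case and the optimal order of the exponent in the second, without knowledge of the post-change waveform.

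These results are worst-case over the clock. The lower bounds use different clock laws before and after the change, so they do not apply if the law of a random clock is known to stay the same. The constants in Theorem~\ref{thm:main}, the exact point between $cT^{-2}$ and $CT^{-2}$ at which $I$ becomes positive, and the sharp exponent for smooth clocks remain open.

\end{document}
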